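# ProbeGrad: The Exact Price of Combining Adaptive Batch Size and Adaptive Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the smoothness $L$ and the variance $\sigma^2$ are known, mini-batch methods solve smooth stochastic convex problems in $O(T_\star)$ steps with $O(K_\star)$ samples, where $T_\star=1+\sqrt{LR^2/\varepsilon}$ and $K_\star=T_\star+\sigma^2R^2/\varepsilon^2$. We determine, up to absolute constants, the cost of knowing neither. Among all methods that use at most $\alpha K_\star$ samples on every problem, the optimal number of steps is
$$\Theta\left(T_\star+T_\star\frac{\log (K_\star/T_\star)}{\log\alpha}+\frac{\sigma R}{\varepsilon\sqrt\alpha}\right)$$
for all $L$, all $\sigma$ and all $\alpha$ above an absolute constant. The last term disappears if $L$ is known or if the individual losses are convex. Both extra terms disappear if exact variance tests are available, so they measure the price of test inconsistency. The upper bound is attained by ProbeGrad, a method that uses only computable tests and needs nothing from the noise beyond unbiasedness and bounded variance. The lower bounds hold for all randomized methods.

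## 1 Introduction

We study the stochastic problem
$$\min_{w\in B}\{f(w)\equiv\mathbb E_\xi f(w,\xi)\},\qquad B=\{w\in\mathbb R^d:\|w\|\le R\},\tag{1.1}$$
where $f:\mathbb R^d\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz. This covers unconstrained problems that have a minimizer in $B$. The losses $f(\cdot,\xi)$ are differentiable, and for all $w$
$$\mathbb E\nabla f(w,\xi)=\nabla f(w),\qquad \mathbb E\|\nabla f(w,\xi)-\nabla f(w)\|^2\le\sigma^2.\tag{1.2}$$
The problem has *convex losses* if every $f(\cdot,\xi)$ is convex on $\mathbb R^d$. We assume this only where stated. An *$\varepsilon$-solution* is a point $w\in B$ with $f(w)-f^*\le\varepsilon$, where $f^*=\min_Bf$.

Let $f_S$ be the average loss over a batch $S$ of independent samples. After $T$ steps with batch size $m$, a tuned accelerated method has expected error $O(LR^2/T^2+\sigma R/\sqrt{mT})$ [18]. Denote
$$T_\star=1+\sqrt{\frac{LR^2}{\varepsilon}},\qquad K_\star=T_\star+\frac{\sigma^2R^2}{\varepsilon^2},\qquad m_\star=\frac{K_\star}{T_\star}.$$
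Batch size $\lceil m_\star\rceil$ then gives an $\varepsilon$-solution in $O(T_\star)$ steps and $O(K_\star)$ samples. Both numbers are optimal [22].

This tuning needs $L$ and $\sigma$. Ostroukhov et al. [1] asked for a method that adapts its step size and its batch size together. We answer the quantitative form of their question:

> *How many steps does a method need if it knows neither $L$ nor $\sigma$ and must stay close to the optimal number of samples?*

**Definition 1.** A *method* is a randomized procedure that is given $d$, $R$ and $\varepsilon$. At step $t\ge1$ it chooses $w_t\in B$ and $m_t\ge1$ and draws $m_t$ fresh samples. It observes the value and gradient at $w_t$ of every loss drawn so far, and then reports a point $\hat w_t\in B$. We write $K_t=m_1+\dots+m_t$.

Our algorithm uses only the gradients of the fresh samples. The additional access strengthens the lower bounds.

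**Definition 2.** Let $\alpha\ge2$. A method is *$\alpha$-frugal* on a class of problems if the following holds on every problem of the class with constants $(L,\sigma)$: with probability at least $0.9$, some $\hat w_t$ with $K_t\le\alpha K_\star$ is an $\varepsilon$-solution.

**Definition 3.** The *step complexity* of a method at $(L,\sigma)$ is the least $t$ such that, on every problem of the class with these constants and in every dimension, one of $\hat w_1,\dots,\hat w_t$ is an $\varepsilon$-solution with probability at least $0.9$.

### 1.1 Motivation

Adaptive sampling methods enlarge the batch until a test holds, such as the norm test [6]
$$\mathbb E\|\nabla f_S(w)-\nabla f(w)\|^2\le\omega^2\|\nabla f(w)\|^2.\tag{1.3}$$
Neither side can be computed, so implementations use sample estimates. The approximate test can pass while the exact one fails, which is called *test inconsistency* in [1]. The bounds stated there for AdaBatchGrad are $O(LR^2/\varepsilon)$ steps with exact tests and $O(LR^2/\varepsilon+\sigma^2R^2/\varepsilon^2)$ steps with approximate ones. The second bound is that of SGD without batching. It leaves open how much of the gap a better test could close.

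#### 1.1.1 A decoy example

Take the objective $f$, another function $F$, and $\xi\sim\mathrm{Bernoulli}(p)$. Put
$$f(w,\xi)=F(w)+\frac{\xi}{p}\big(f(w)-F(w)\big).\tag{1.4}$$
The gradients are unbiased, with variance at most $\sup\|\nabla f-\nabla F\|^2/p$. For about $1/p$ samples, however, the method sees a noiseless oracle for the decoy $F$, and every sample variance is zero.

A frugal method cannot protect itself with a large batch, because $F$ might be the real objective. It has to solve the decoy first, and this takes steps. We use the idea in two ways: with a sequence of decoys, each as hard as the real problem, and with one decoy that is much less smooth than the real problem. The example also explains why Definition 1 asks for reports and not for a stopping rule.

### 1.2 Contribution

- We find the optimal step complexity of $\alpha$-frugal methods at every $(L,\sigma)$, up to absolute constants (Corollary 3).

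| Setting | Optimal number of steps |
|---|---|
| $L$ unknown; exact tests or known $\sigma$ | $T_\star$ |
| $L$ known; $\sigma$ unknown | $T_\star(1+\log_\alpha m_\star)$ |
| Both unknown; convex losses | $T_\star(1+\log_\alpha m_\star)$ |
| Both unknown; general losses | $T_\star(1+\log_\alpha m_\star)+\sigma R/(\varepsilon\sqrt\alpha)$ |

- We propose ProbeGrad, which attains the last two rows without knowing which one applies (Theorem 2). With $O(K_\star)$ samples it needs $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ steps for convex losses and $O(1/\varepsilon)$ steps in general.
- We prove that learning the batch size multiplies the number of steps by a logarithm, even with known $L$ and additive noise (Theorem 3). No test can reduce this cost to an additive warm-up.
- We prove that, for general losses, the two kinds of adaptivity together have a polynomial price, although each one alone costs at most a logarithm (Theorem 4).

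### 1.3 Structure

Section 2 reviews earlier work. Section 3.1 collects known tools, Section 3.2 introduces ProbeGrad, Section 3.3 analyzes it, and Section 3.4 proves the lower bounds. Three auxiliary lemmas are proved in Appendix A.

## 2 Related work

### 2.1 Adaptive step size

AdaGrad step sizes [12, 20] adapt to the observed gradients. On a bounded domain, UniXGrad [16] attains the optimal rate without $L$ or $\sigma$ for any given batch size. It does not choose that batch size, and with a constant one it needs order $K_\star$ steps. Our basic iteration is its accelerated extragradient step.

Stochastic line searches are analyzed in [8, 25] through a random walk on the step size, assuming sufficiently accurate estimates. We borrow this argument. Relaxing the acceptance condition by the noise level appears in [4].

The price of adaptivity in the number of *samples*, when the distance to the solution is unknown, is studied in [2, 7, 17]. Those lower bounds use rare events, an idea that goes back to Bahadur and Savage [3]. Here the distance is known, sample optimality alone is free, and the price appears in the number of *steps*. We combine rare events with the chain constructions of [14, 21, 23, 26].

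### 2.2 Adaptive batch size

The norm test and the inner product test were developed in [6] and [5]. Their convergence theory concerns exact tests. The same is true of the noise-independent rates for their combinations with AdaGrad [1, 19].

Dvinskikh et al. [13] combine Nesterov's backtracking [24] with a batch size proportional to the step, given a bound on $\sigma$. We use the same proportionality.

The closest upper bounds are those of Ji and Lan [15], whose method has optimal dependence on $\varepsilon$ in both steps and samples and allows unbounded domains. It assumes sample-wise smoothness and cocoercivity, and it sets batch sizes from local variances that are known or supplied by an estimator. Theorem 3 shows that, under bounded variance alone, no estimator can give both $O(T_\star)$ steps and $O(K_\star)$ samples on all problems. Lower bounds for adaptive batching along SGD trajectories appear in [27]. Ours place no restriction on the update rule.

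## 3 Main Results

### 3.1 Background information

Replacing $f(w,\xi)$ by $f(Rw,\xi)/\varepsilon$ preserves $T_\star$ and $K_\star$. **In the algorithms and proofs we therefore take $R=\varepsilon=1$.** Then $T_\star=1+\sqrt L$ and $K_\star=T_\star+\sigma^2$, and a "solution" is a $1$-solution. All $O(\cdot)$ constants are absolute.

Let $\Pi$ be the projection onto $B$. If $z^+=\Pi(z-v)$, then
$$2\langle v,z^+-x\rangle\le\|z-x\|^2-\|z^+-x\|^2-\|z^+-z\|^2\qquad\forall x\in B.\tag{3.1}$$

For a convex $1$-Lipschitz function $\phi$, the Moreau envelope is $\phi_\gamma(x)=\min_z\{\phi(z)+\|z-x\|^2/(2\gamma)\}$. It is convex, $1$-Lipschitz and $1/\gamma$-smooth. It satisfies $\phi-\gamma/2\le\phi_\gamma\le\phi$, and the minimum is attained within distance $\gamma$ of $x$.

**Theorem 1** (Dubins and Savage [11]). *Let $Z_1,Z_2,\dots$ be adapted real random variables with finite conditional means $\mu_i$ and conditional variances $v_i$. For $b,c>0$,*
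$$\mathbb P\Big(\exists j:\ \sum_{i\le j}(Z_i-\mu_i)\ge b+c\sum_{i\le j}v_i\Big)\le\frac1{1+bc}.$$

### 3.2 ProbeGrad: separating noise from curvature

When two nearby gradients disagree, the cause may be curvature or noise. Curvature calls for a smaller step, while noise calls for more samples. ProbeGrad reduces its step only when the observed noise does not explain the disagreement.

**Definition 4.** A *probe* of size $m$ at a point draws nine independent batch gradients $h,h^1,\dots,h^8$ there, each of batch size $m$. It returns $h$ and the radius $r=\max_j\|h-h^j\|$.

The method runs in *passes*. A pass has a sample budget $N$ and moves through *levels* $n=1,2,4,\dots$, using batch size $m=N/n$ at level $n$. Each *trial* probes two points $u$ and $w$, obtains $(h,r)$ and $(h',r')$, and computes
$$X=\Big(\|h'-h\|-\frac{n^2}{16}\|w-u\|\Big)_+ .$$
The only tuning parameter is a power of two $\rho\ge2$, which sets the permitted sample overhead.

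**Definition 5.** A trial passes the *local test* if
$$X\le r+r'.\tag{3.2}$$
It passes the *cumulative test* if
$$\sum X^2\le88\sum(r^2+r'^2)+b_n,\qquad b_n=\frac{n+n^2\sqrt{\rho/m}}{512}.\tag{3.3}$$
The sums run over all trials made so far at the current level of the current pass, including this trial and the rejected ones.

**Algorithm 1** (Pass with budget $N$).

1. Set $x=z=0$ and $\theta=0$.
2. For $n=1,2,4,\dots,N/\rho$, set $m=N/n$ and repeat the following trial until rejections outnumber acceptances at this level.
   - Set $a=(\theta+1/n)^2-\theta^2$ and $\tau=a/(\theta+1/n)^2$.
   - Probe $u=(1-\tau)x+\tau z$ to get $(h,r)$.
   - Set $y=\Pi(z-2ah)$. Probe $w=(1-\tau)x+\tau y$ to get $(h',r')$. In the same step, draw one more independent batch gradient $g$ of size $m$ at $w$.
   - If (3.2) or (3.3) holds, *accept*: set $x\leftarrow w$, $z\leftarrow\Pi(z-2ag)$ and $\theta\leftarrow\theta+1/n$. Otherwise *reject*.
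   - If $\theta=1$, return $x$. The pass is *completed*.
3. If the levels run out, the pass is *abandoned*.

**Algorithm 2** (ProbeGrad).

1. Set $N=\rho$ and report $0$.
2. Run a pass with budget $N$. If it is completed, report its output from now on and set $N\leftarrow\rho N$. If it is abandoned, set $N\leftarrow2N$.
3. Repeat line 2.

At level $n$ the value $\theta$ is a multiple of $1/n$, so it never exceeds $1$. The tests do not look at $g$, so acceptance does not bias it.

### 3.3 Convergence of ProbeGrad

**Theorem 2.** *Consider problem (1.1) under (1.2). Let $\chi=0$ if the losses are convex and $\chi=1$ otherwise. With probability at least $0.9$, Algorithm 2 has a step $t$ such that $\hat w_s$ is an $\varepsilon$-solution for all $s\ge t$, and*
$$t=O\Big(T_\star(1+\log_\rho m_\star)+\chi\frac{\sigma R}{\varepsilon\sqrt\rho}\Big),\qquad K_t=O(\rho K_\star).$$

*Proof.* In the first three parts we fix a pass with budget $N$ and condition on all earlier passes. Denote $\nu=\sigma^2/N$, so that a batch gradient at level $n$ has variance at most $\nu n$. Let $\bar n$ be the last level of the pass.

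**Cost of a pass.** The sum of $1/n$ over accepted trials is at most $1$. At each level, rejections exceed acceptances by at most one. Hence
$$\sum_{\text{trials}}\frac1n\le2+\sum_{\text{levels}}\frac1n\le4.\tag{3.4}$$
A trial takes two steps and $19N/n$ samples. The pass therefore takes at most $8\bar n$ steps and $76N$ samples.

**Accuracy of a pass.** Let $w^*$ minimize $f$ on $B$. Consider an accepted trial and write $z^+=\Pi(z-2ag)$. Apply (3.1) to $z^+$ with comparison point $w^*$, and to $y$ with comparison point $z^+$. Add these to $4a\langle g-h,y-z^+\rangle\le4a^2\|g-h\|^2+\|y-z^+\|^2$. This gives
$$a\langle g,y-w^*\rangle\le\tfrac14\big(\|z-w^*\|^2-\|z^+-w^*\|^2\big)+a^2\|g-h\|^2-\tfrac14\|y-z\|^2.\tag{3.5}$$
Since $a\le2(\theta+1/n)/n$, we have $a\le2/n$ and $a\tau\le4/n^2$. Also $w-u=\tau(y-z)$. By the definition of $X$,
$$a\|g-h\|\le\tfrac2n\big(\|g-h'\|+X\big)+\tfrac14\|y-z\|.$$
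Thus the last two terms of (3.5) sum to at most $16(\|g-h'\|^2+X^2)/n^2$.

Convexity of $f$ and the identity $(\theta^2+a)w=\theta^2x+ay$ give
$$(\theta^2+a)(f(w)-f^*)-\theta^2(f(x)-f^*)\le a\langle\nabla f(w),y-w^*\rangle.$$
Summing over the accepted trials of a completed pass, we find that its output satisfies
$$f(x)-f^*\le\frac14+16\sum_{\text{accepted}}\frac{\|g-h'\|^2+X^2}{n^2}+M,\tag{3.6}$$
where $M=\sum_{\text{accepted}}a\langle\nabla f(w)-g,y-w^*\rangle$.

Fix a level. Trials that pass (3.2) have $X^2\le2(r^2+r'^2)$. For the other accepted trials, use (3.3) at the last time it held. Together these give
$$\sum_{\text{accepted}}X^2\le90\sum_{\text{trials}}(r^2+r'^2)+b_n$$
at this level. The batch sizes of the levels are distinct powers of two, each at least $\rho$, so
$$16\sum_{\text{levels}}\frac{b_n}{n^2}\le\frac1{32}\Big(2+\frac1{1-2^{-1/2}}\Big)<\frac14.$$
Consequently $f(x)-f^*\le\frac12+16U+M$, where
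$$U=\sum_{\text{trials}}\frac{\|g-h'\|^2+90(r^2+r'^2)}{n^2}.$$

The level of a trial is known before the trial starts. Given the past, $r^2$ and $r'^2$ each have mean at most $16\nu n$, and $\|g-h'\|^2$ has mean at most $2\nu n$. By (3.4), $\mathbb EU\le4\cdot2882\,\nu$.

If $g$ is revealed last in each trial, $M$ is a sum of martingale differences. Since $\|y-w^*\|\le2$, we get $\mathbb EM^2\le16\nu\,\mathbb E\sum_{\text{accepted}}1/n\le16\nu$. Markov's inequality for the events $16U>1/4$ and $M^2>1/16$ yields
$$\mathbb P(\text{the pass is completed and its output is not a solution})\le2^{20}\nu.\tag{3.7}$$

**Length of a pass.** The bound in this part must hold even when $N$ is far smaller than $\sigma^2$. Denote
$$n_N=8T_\star+\chi\,2^{12}\Big(\frac{\sigma^4}{\rho N}\Big)^{1/3}.$$
We claim that a level $n\ge n_N$, once entered, ends through rejections with conditional probability at most $1/3$. At such a level $n^2/16\ge4L$.

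First suppose that the losses are convex. Given $u$ and $h$, let $q$ be the smallest number with $\mathbb P(\|\nabla f_S(u)-h\|\le q)\ge3/4$, for a fresh batch $S$ of size $m$. Then $\mathbb P(r<q)\le(3/4)^8<1/8$. The same holds for the second probe. With probability at least $3/4$ both radii reach their quantiles, and then Lemma 1 gives (3.2).

So each trial is rejected with conditional probability at most $1/4$. If $D$ counts rejections minus acceptances at this level, then $3^D$ is a nonnegative supermartingale starting at $1$. It reaches $3$ with probability at most $1/3$.

For general losses, smoothness of $f$ gives
$$X^2\le2\|h-\nabla f(u)\|^2+2\|h'-\nabla f(w)\|^2.\tag{3.8}$$
Apply Lemma 2 to the probes of this level, with $s^2=\nu n$ and $b=b_n/2$. Except with probability $164\nu n/b_n$, test (3.3) holds at every trial, so nothing is rejected. The condition $n\ge n_N$ gives
$$b_n\ge\frac n{512}\sqrt{\frac{\rho n^3}{N}}\ge512\,\nu n,$$
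which proves the claim.

The first power of two that is at least $n_N$ is below $2n_N$. Therefore
$$\mathbb E\bar n\le2n_N\sum_{i\ge0}(2/3)^i=6n_N,\qquad\mathbb P(\text{abandoned})\le\mathbb P(\bar n\ge N/\rho)\le\frac{6\rho n_N}{N}.\tag{3.9}$$

**Summing over passes.** Denote
$$N_a=2^{26}\sigma^2,\qquad N_b=2^{26}\big(\rho T_\star+\chi\sigma\sqrt\rho\big).$$
Budgets are distinct powers of two. By (3.7), except with probability $1/32$, every completed pass with $N\ge N_a$ outputs a solution. For $N\ge N_b$ we have
$$\frac{\rho n_N}{N}=\frac{8\rho T_\star}{N}+\chi\,2^{12}\Big(\frac{\sigma\sqrt\rho}{N}\Big)^{4/3}\le2^{-14}\frac{N_b}{N}.$$
By (3.9), except with probability $1/32$, no pass with $N\ge N_b$ is abandoned.

Assume both events, and let $t$ be the last step of the first completed pass with $N\ge N_a$. All reports from step $t$ on are solutions. The preceding pass, if there is one, was either completed with budget below $N_a$ or abandoned with budget below $N_b$. Hence
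$$K_t\le2\cdot76\max\{\rho,\ \rho N_a,\ 2N_b\}=O(\rho K_\star).$$

It remains to count steps. Since $\bar n\le N/\rho$, the passes with $N<N_b$ take at most $16N_b/\rho=O(T_\star+\chi\sigma/\sqrt\rho)$ steps in total.

Consider the first $\ell=1+\lceil\log_\rho m_\star\rceil$ passes with $N\ge N_b$. On our events all of them are completed, and the last has budget at least $m_\star N_b\ge N_a$. So step $t$ occurs no later than their end. The $i$-th of these passes always has budget at least $2^{i-1}N_b$. By (3.9), their expected total number of steps is at most
$$48\sum_{i=1}^{\ell}n_{2^{i-1}N_b}=O\big(\ell T_\star+\chi\sigma/\sqrt\rho\big).$$
The total exceeds $32$ times this bound with probability at most $1/32$. The three failure probabilities sum to less than $0.1$. ∎

The same proof shows what additional information gives. By an *exact test* we mean access to the left side of (1.3), that is, to the true variance $\sigma(w)^2$ at a point before sampling there.

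**Corollary 1.** *With exact tests, or with known $\sigma$, a method that does not know $L$ finds an $\varepsilon$-solution with probability at least $0.9$ in $O(T_\star)$ steps and $O(K_\star)$ samples.*

*Proof.* Put $\nu=2^{-26}$. Run one pass with $b_n=n/512$ and no upper limit on $n$. At a point $w$ on level $n$, use batch size $\max\{1,\lceil\sigma(w)^2/(\nu n)\rceil\}$, with $\sigma$ in place of $\sigma(w)$ if only $\sigma$ is known.

Batch gradients then have variance at most $\nu n$, and $b_n\ge512\nu n$. So (3.7) holds, and the argument for general losses gives $\mathbb E\bar n\le48T_\star$. By (3.4), the pass takes at most $8\bar n$ steps and $76(\bar n+\sigma^2/\nu)$ samples. Markov's inequality finishes the proof. ∎

**Corollary 2.** *If $L$ is known, the bounds of Theorem 2 are attainable with $\chi=0$ for general losses.*

*Proof.* Fix $n$ as the first power of two that is at least $4T_\star$. Accept every trial, and use budgets $n,\rho n,\rho^2n,\dots$. Each pass takes $2n$ steps and $19N$ samples. By (3.8), $X^2$ has conditional mean at most $4\nu n$, so (3.6) again implies (3.7). The budget reaches $N_a$ after $O(1+\log_\rho m_\star)$ passes and is then $O(\rho K_\star)$. ∎

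### 3.4 Lower bounds

We hide the relevant coordinates in a large space. For a finite index set $I$, let $\pi:I\to\{1,\dots,d\}$ be a uniformly random injection, and write $w[i]=w_{\pi(i)}$. Lemma 3 shows that a method cannot use a coordinate before the oracle opens it. A lower bound on the failure probability for random $\pi$ also holds for some fixed $\pi$.

**Theorem 3.** *Fix $L\ge0$ and give it to the method. Suppose that the method is $\alpha$-frugal on problems whose losses are a common $L$-smooth convex function plus a random linear term. Then, for every $\sigma$, its step complexity at $(L,\sigma)$ is at least*
$$\frac{T_\star}{14}\left(1+\left\lfloor\frac{\log m_\star}{\log(1281\alpha)}\right\rfloor\right).$$

*Proof.* Let $J$ denote the integer in parentheses. Put $n=\lfloor\sqrt{L/32}\rfloor$, so that $n+1\ge T_\star/7$, and put $\gamma=(n+1)^{-3/2}/24$.

**A chain activated by a small linear term.** For $x=(x_0,\dots,x_n)$ define
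$$Q(x)=4n^2\sum_{i=1}^n(y_{i-1}-y_i-2\gamma)_+^2,\qquad y_0=\frac{x_0}{\sqrt n},\quad y_i=x_i\ \ (i\ge1),$$
with $Q=0$ if $n=0$. This function is convex, nonnegative and $32n^2$-smooth.

Take $I=\{1,\dots,J\}\times\{0,\dots,n\}$ and define
$$G(w)=\sum_{j=1}^JQ(w[j,\cdot]),\qquad f_k(w)=G(w)-4w[k,0],\quad k=1,\dots,J.$$
We claim that
$$|w[k,n]|<\gamma\quad\Longrightarrow\quad w\text{ is not a solution for }f_k.\tag{3.10}$$
For $n=0$ this is immediate, so let $n\ge1$. Take the point with $w[k,0]=1/\sqrt2$, with $w[k,i]=1/\sqrt{2n}$ for $i\ge1$, and with all other coordinates zero. It lies in $B$ and has $G=0$, so $f_k^*\le-2\sqrt2$.

On the other hand, if $|x_n|<\gamma$, the Cauchy–Schwarz inequality gives
$$Q(x)\ge4n\big(x_0/\sqrt n-3n\gamma\big)_+^2\ge4(x_0-1/8)_+^2.$$
Then $Q(x)-4x_0\ge-3/2$, and (3.10) follows.

The linear term of $f_k$ has norm $4$ however long the chain is. This lets us switch from one hard problem to another with little variance.

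**Nested decoys.** Put $p_1=1$ and $\sigma_1=0$, and define recursively
$$N_k=\alpha(T_\star+\sigma_k^2),\qquad p_{k+1}=\frac1{20N_k},\qquad\sigma_{k+1}^2=\frac{64}{p_{k+1}}.$$
Then $p_{k+1}\le p_k/2$ and $T_\star+\sigma_k^2\le(1281\alpha)^{k-1}T_\star$. In particular $\sigma_J\le\sigma$.

A sample is a label $j\in\{1,\dots,J\}$. With $f_0=G$, its loss is
$$f(w,j)=f_{j-1}(w)+\frac{f_j(w)-f_{j-1}(w)}{p_j}.$$
This is $G$ plus a linear function whose gradient has squared norm at most $32/p_j^2$.

Define laws on labels by $P_1=\delta_1$ and $P_k=(1-p_k)P_{k-1}+p_k\delta_k$. By induction, the mean loss under $P_k$ is $f_k$. The gradient variance is zero for $k=1$, and it is at most $\sum_{j\le k}32/p_j\le\sigma_k^2$ for $k\ge2$. By frugality, under $P_k$ the method reports a solution for $f_k$ within $N_k$ samples with probability at least $0.9$.

Now run the method under $P_J$. For $k<J$, a label exceeds $k$ with probability at most $2p_{k+1}=1/(10N_k)$. Conditioned on not exceeding $k$, it has law $P_k$.

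Let $E_k$ be the event that the first $\lfloor N_k\rfloor$ labels are at most $k$ and that the method reports a solution for $f_k$ within $N_k$ samples. This event does not depend on later labels. Hence $\mathbb P(E_k)\ge0.9\cdot0.9=0.81$.

**Counting steps.** Let $t_k$ be the first step at which a label at least $k$ is drawn, so $1=t_1\le t_2\le\dots\le t_J$. Define
$$I_t=\{(k,i):t\ge t_k+i\}.$$
Suppose that all coordinates of $w$ indexed by $I\setminus I_{t-1}$ are below $\gamma$ in absolute value. Then the $i$-th term of block $k$ vanishes near $w$ unless $(k,i-1)\in I_{t-1}$, which is equivalent to $(k,i)\in I_t$. A label $j$ drawn by step $t$ adds a linear term in coordinates $(j,0)$ and, if $j>1$, $(j-1,0)$. These also lie in $I_t$.

So Lemma 3 applies. We use it with the horizon $H=\lceil N_J\rceil+(n+1)J$. On its event, (3.10) shows that a report at a step $t\le H$ can solve $f_k$ only if $t\ge t_k+n$.

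On $E_k$ such a report is made before step $t_{k+1}$, so $t_{k+1}\ge t_k+n+1$. The first solution for $f_J$ is therefore reported no earlier than step
$$(n+1)\Big(1+\sum_{k<J}\mathbf 1_{E_k}\Big).$$
By Markov's inequality, at least half of the events $E_k$ occur with probability at least $0.62$. So, with probability at least $0.61$, the method needs at least $(n+1)J/2\ge T_\star J/14$ steps. ∎

When $L$ is also unknown, the decoy can be much less smooth than the objective.

**Theorem 4.** *Suppose that a method is not given $L$ or $\sigma$ and is $\alpha$-frugal on all noiseless smooth convex problems. Then, for general losses, its step complexity at every $(L,\sigma)$ is at least $\sigma R/(40\varepsilon\sqrt\alpha)$.*

*Proof.* Let $n=\lfloor\sigma/(40\sqrt\alpha)\rfloor$. It suffices to show that more than $n$ steps are needed, and we may assume $n\ge1$. Take $I=\{0,\dots,n\}$ and $\gamma=n^{-3/2}/12$, and define
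$$\phi(x)=\max_{1\le i\le n}(x_i-4i\gamma),\qquad F(w)=4\sqrt n\,\phi_\gamma(w[1],\dots,w[n]).$$
The function $F$ is convex, $4\sqrt n$-Lipschitz and $48n^2$-smooth. On the noiseless problem $F$, the method therefore reports a solution within $N=8\alpha n$ samples with probability at least $0.9$.

Suppose that $t\le n$ and $|x_i|<\gamma$ for all $i\ge t$. For $\|z-x\|\le\gamma$ and $i>t$,
$$z_i-4i\gamma<-2\gamma-4t\gamma<z_t-4t\gamma.$$
So near $x$ the envelope $\phi_\gamma$ equals the envelope of the maximum over $i\le t$. Lemma 3 thus applies with $I_t=\{1,\dots,t\}$ and $H=n$.

The point with $w[i]=-1/\sqrt n$ for $i\ge1$ shows that $\min_BF\le-4$. If $|w[n]|<\gamma$, then $F(w)\ge-4\sqrt n\cdot6n\gamma=-2$. On the event of Lemma 3, no report before step $n$ solves $F$. Hence, with probability at least $0.89$, the noiseless run satisfies
$$K_n\le N\qquad\text{and}\qquad|\hat w_t[0]|<1/12\quad\text{for all }t\le n.\tag{3.11}$$

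Now take the linear objective $f(w)=-2w[0]$, with the losses (1.4) and $p=1/(10N)$. It is $L$-smooth for every $L\ge0$. The variance is at most $(4+16n)/p\le1600\alpha n^2\le\sigma^2$.

With probability at least $0.9$, independently of (3.11), the first $\lfloor N\rfloor$ losses all equal $F$. When both events occur, the first $n$ steps coincide with those of the noiseless run. Then every report up to step $n$ has $f(\hat w_t)-f^*>2-1/6$. This happens with probability at least $0.8$. ∎

**Corollary 3.** *There is an absolute constant $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and all $(L,\sigma)$, the table in Section 1.2 gives the optimal step complexity of $\alpha$-frugal methods up to absolute constants. In each row, one method attains it at all $(L,\sigma)$ simultaneously.*

*Proof.* For the upper bounds, use Theorem 2 and Corollaries 1 and 2. Take $\rho$ to be the largest power of two not exceeding $\alpha/C$, where $C$ is the constant in their sample bounds.

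The lower bounds in the last three rows are Theorems 3 and 4. For the first row, use the case $J=1$ in the proof of Theorem 3. That instance is noiseless, so variance information reveals nothing about it. ∎

Finally, we show that two features of ProbeGrad are necessary: its batch sizes respond to the data, and it takes $\varepsilon$ as an input.

**Proposition 5.** *Let a method be $\alpha$-frugal on noiseless problems and not be given $L$ or $\sigma$. Suppose that either (a) its batch sizes are a deterministic sequence fixed in advance and independent of $d$, or (b) it is not given $\varepsilon$ and is frugal for every $\varepsilon$. Then its step complexity at every $(L,\sigma)$ with $L>0$ is at least $\sigma^2R^2/(320\alpha\varepsilon^2)$, even for convex losses.*

*Proof.* Let $n=\lfloor\sigma^2/(320\alpha)\rfloor$ and assume $n\ge1$. Define $F$, $N$ and $p$ from $n$ as in the proof of Theorem 4, and put $\lambda=\min\{1,L\}/(48n^2)$.

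The noiseless run on $\lambda F$ satisfies (3.11) with probability at least $0.89$. In case (b), repeat the earlier argument at accuracy $\lambda$. In case (a), that argument applied to $F$ gives $K_n\le N$ for the fixed sequence, and Lemma 3 gives the rest.

Now take the convex losses $\lambda F(w)-2\xi w[0]/p$ with $\xi\sim\mathrm{Bernoulli}(p)$. They are $L$-smooth, with variance at most $4/p\le\sigma^2$. Since $|\lambda F|\le1/8$ on $B$, no point with $|w[0]|<1/12$ is a solution. The same coupling shows that the first $n$ reports fail with probability at least $0.8$. ∎

## 4 Conclusion

We have determined the trade-off between steps and samples for methods that adapt both their step size and their batch size. With exact tests, adaptivity costs only a constant factor. With computable tests and $O(K_\star)$ samples, it costs a factor $1+\log m_\star$ in steps for convex losses, and a further $\sigma R/\varepsilon$ steps for general losses. ProbeGrad attains both bounds, and no other test improves them.

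The results concern convex objectives on a ball of known radius, at fixed confidence, and the lower bounds use high dimension. We have not optimized the constants, which are large, and we have not run experiments. We do not address non-convex objectives.

## References

[1] P. Ostroukhov, A. Zhumabayeva, C. Xiang, A. Gasnikov, M. Takáč, D. Kamzolov. AdaBatchGrad: Combining adaptive batch size and adaptive step size. arXiv:2402.05264, 2024.

[2] A. Attia, T. Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126, 2024.

[3] R. Bahadur, L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

[4] A. Berahas, L. Cao, K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. *SIAM J. Optim.*, 2021.

[5] R. Bollapragada, R. Byrd, J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM J. Optim.*, 2018.

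[6] R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.

[7] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

[8] C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[10] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

[11] L. Dubins, L. Savage. A Tchebycheff-like inequality for stochastic processes. *PNAS*, 1965.

[12] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[13] D. Dvinskikh, A. Ogaltsov, A. Gasnikov, P. Dvurechensky, A. Tyurin, V. Spokoiny. Adaptive gradient descent for convex and non-convex stochastic optimization. arXiv:1911.08380, 2019.

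[14] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[15] Y. Ji, G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.

[16] A. Kavis, K. Levy, F. Bach, V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.

[17] A. Khaled, C. Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.

[18] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

[19] T. Lau, H. Liu, M. Kolar. AdAdaGrad: Adaptive batch size schemes for adaptive gradient methods. arXiv:2402.11215, 2024.

[20] X. Li, F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

[21] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

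[22] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[23] Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[24] Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.

[25] C. Paquette, K. Scheinberg. A stochastic line search method with expected complexity analysis. *SIAM J. Optim.*, 2020.

[26] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[27] Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.

## A Auxiliary information

The first lemma shows that, for convex losses, typical batch gradients inherit the smoothness of $f$ even when they are far from $\nabla f$. This is why convex losses admit no decoy of the kind used in Theorem 4.

**Lemma 1.** *Let the losses be convex and let $S$ be a batch of fixed size. Suppose that fixed points $u,w$, vectors $h,h'$ and numbers $r,r'$ satisfy*
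$$\mathbb P(\|\nabla f_S(u)-h\|\le r)\ge\tfrac34,\qquad\mathbb P(\|\nabla f_S(w)-h'\|\le r')\ge\tfrac34.$$
*Then $\|h'-h\|\le r+r'+4L\|w-u\|$.*

*Proof.* Choose a unit vector $e$ with $\langle h'-h,e\rangle=\|h'-h\|$. Denote
$$\delta=\|w-u\|,\qquad v=w+\delta e,\qquad Z=\langle\nabla f_S(w)-\nabla f_S(u),e\rangle.$$
By convexity,
$$f_S(v)\ge f_S(w)+\delta\langle\nabla f_S(w),e\rangle\ge f_S(u)+\langle\nabla f_S(u),w-u\rangle+\delta\langle\nabla f_S(w),e\rangle.$$
Therefore
$$\delta Z\le f_S(v)-f_S(u)-\langle\nabla f_S(u),v-u\rangle.$$
The right side is nonnegative, and its mean is at most $\frac L2\|v-u\|^2\le2L\delta^2$. Hence $\mathbb EZ_+\le2L\delta$. This also holds for $\delta=0$, where $Z=0$.

With probability at least $1/2$ both events in the hypothesis occur, and then $Z\ge\|h'-h\|-r-r'$. Thus $\|h'-h\|-r-r'\le2\,\mathbb EZ_+\le4L\delta$. ∎

The second lemma bounds the total effect of test inconsistency. The error that the radii fail to reveal does not grow with the number of probes.

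**Lemma 2.** *Consider an adaptively chosen, possibly stopped, sequence of probes. Suppose that each batch gradient has conditional variance at most $s^2$. Let $e_i$ be the error of the gradient returned by probe $i$, and let $r_i$ be its radius. For $b>0$,*
$$\mathbb P\Big(\exists j:\ \sum_{i\le j}\|e_i\|^2>44\sum_{i\le j}r_i^2+b\Big)\le\frac{82s^2}{b}.$$

*Proof.* Assume $s>0$, and extend a stopped sequence by probes with zero error. Fix a probe, drop its index, and condition on the past and on $e$. The errors $e^1,e^2$ of $h^1,h^2$ are independent and centered, with second moments at most $s^2$. Denote
$$W=\min\{\|e-e^1\|^2,s^2\},\qquad\psi=\mathbb EW,\qquad\zeta=\min\{\|e\|^2,8s^2\}.$$

We first show that $\zeta\le16\psi$. This is clear if $\psi\ge s^2/2$. Otherwise the event $A=\{\|e-e^1\|>s\}$ has probability at most $\psi/s^2<1/2$. Since $\mathbb Ee^1=0$,
$$\mathbb P(A^c)\,e=\mathbb E[(e-e^1)\mathbf 1_{A^c}]-\mathbb E[e^1\mathbf 1_A].$$
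By the Cauchy–Schwarz inequality, each term on the right has norm at most $\sqrt\psi$. So $\|e\|\le4\sqrt\psi$.

Next, let $Y=\|e\|^2$ if $\|e\|^2>8s^2$ and both $\|e^1\|$ and $\|e^2\|$ exceed $\|e\|/2$. Let $Y=0$ otherwise. If one of these two norms is at most $\|e\|/2$, then $r\ge\|e\|/2$. So in every case
$$\|e\|^2\le\zeta+Y+4r^2.$$
When $\|e\|^2>8s^2$, we have $\psi\ge s^2/2$, and Chebyshev's inequality gives $\mathbb P(Y>0)\le16s^4/\|e\|^4$. Hence $\mathbb EY\le4\psi$ and $\mathbb EY^2\le32s^2\psi$. These two bounds are trivial when $\|e\|^2\le8s^2$.

Put $Z=\zeta+Y-40W$. Since $W\le r^2$, we have $\|e\|^2\le Z+44r^2$. Since $Y,W\ge0$,
$$\mathbb EZ\le-20\psi,\qquad\operatorname{Var}Z\le\mathbb EY^2+1600\,\mathbb EW^2\le1632s^2\psi.$$
Thus $\mathbb EZ\le-\operatorname{Var}Z/(82s^2)$. Theorem 1 with $c=1/(82s^2)$ shows that the partial sums of the $Z_i$ reach $b$ with probability at most $82s^2/b$. ∎

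The last lemma is a coordinate version of the standard random embedding argument [9, 10, 26]. The labels $\xi_1,\xi_2,\dots$ and the method's random seed are independent of $\pi$.

**Lemma 3.** *Fix $\gamma>0$ and a horizon $H$. Let $\varnothing=I_0\subseteq I_1\subseteq\dots\subseteq I_H\subseteq I$, where $I_t$ is determined by the labels and by $m_1,\dots,m_t$. Suppose that every loss drawn by step $t$ has a truncated version that is determined by its label and $I_t$ and depends only on $(w[i])_{i\in I_t}$. Suppose also that the loss and its truncated version agree near every $w$ with $|w[i]|<\gamma$ for all $i\in I\setminus I_{t-1}$.*

*If $d\ge|I|(1+200H/\gamma^2)$, then with probability at least $0.99$*
$$|\hat w_t[i]|<\gamma\qquad\text{for all }t\le H\text{ and }i\in I\setminus I_t.$$

*Proof.* Fix the seed and the labels, and run the method with the truncated losses. In this run, $w_t$ and $m_t$ are chosen after $\pi$ has been revealed only on $I_{t-1}$. The report $\hat w_t$ is chosen after it has been revealed only on $I_t$.

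Given the revealed values, each remaining $\pi(i)$ is uniform on at least $d-|I|$ coordinates. A point of $B$ has at most $\gamma^{-2}$ coordinates of absolute value at least $\gamma$. By a union bound, except with probability
$$\frac{2H|I|}{\gamma^2(d-|I|)}\le0.01,$$
all unrevealed coordinates of every $w_t$ and $\hat w_t$ with $t\le H$ are below $\gamma$ in absolute value.

On this event, induction on $t$ shows that the true and truncated losses give the same answers. The two runs therefore coincide up to step $H$. ∎
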